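# Spurious couplings in unregularized local learning for inverse Ising problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized local learning of zero-field Ising models with $N$ spins from $M=\alpha N$ samples. Abbara, Kabashima, Obuchi and Xu predicted perfect reconstruction of tree-like networks from an ansatz: the mean estimate vanishes on every non-edge. We determine the range of this ansatz for smooth, decreasing, strictly convex costs of at most exponential growth. Above the existence threshold, the equations of state give a non-edge mean zero for all couplings if and only if its ends are not joined by three disjoint paths. These equations are proved to describe the estimator for teachers of bounded degree and bounded couplings that are weakly coupled or have bounded components. For every such cost and every $\alpha>2$, we construct a uniform ferromagnet on which the estimator exists and its largest entries are non-edges, by any prescribed factor. For the pseudolikelihood, thresholding on this family needs $\alpha$ proportional to the degree, and for large $\alpha$ spurious couplings also occur on certain graphs of diverging girth. On the weakly coupled square lattice, the pseudolikelihood is biased on every non-edge, apart from exceptional parameter values.

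## 1 Introduction

The *inverse Ising problem* asks for the couplings of an Ising model, given independent samples of its spins. In applications the main output is often a network, in which pairs with a large estimated coupling are declared to interact. The likelihood is intractable for large systems, so one usually fits each spin to the others by minimizing a convex cost. The pseudolikelihood (PL) [2] and interaction screening (IS) [3] are the standard examples of this *local learning*.

When the number of samples $M=\alpha N$ is proportional to the number of spins, local learning is biased [4]. What matters for reconstruction is whether the bias stays on the true edges. In logistic regression with Gaussian covariates it does, for any covariance, because all coefficients are inflated by a common factor [5]. Abbara, Kabashima, Obuchi and Xu [1] adopted the corresponding ansatz for sparse Ising teachers, namely that the estimate on a non-edge is centred noise of size $N^{-1/2}$. They checked that it is self-consistent on trees and deduced perfect reconstruction by thresholding. They expected loops to produce further biases, but their simulations on the square lattice showed none. Later work derived asymptotic formulas for penalized estimators with non-Gaussian covariates [6–8]. Those formulas do not identify the non-edges that are biased.

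This paper identifies them, and shows that they can defeat reconstruction. There are no external fields throughout, and the costs belong to a class containing PL and IS.

- For every cost and every $\alpha>2$, the mean estimate on a non-edge vanishes for all couplings with existence threshold below $\alpha$ exactly when its ends are not joined by three disjoint paths (Theorem 1).
- No cost chosen in advance extends reconstruction by thresholding to all uniform ferromagnets of finite degree, at any $\alpha>2$. For PL, the $\alpha$ needed on our examples is proportional to the degree, although the estimator exists from a bounded $\alpha$ on (Theorem 2).
- Large girth alone does not imply the ansatz for PL (Theorem 3).
- For PL at weak coupling we find the leading term of the bias on every bounded-degree graph (Theorem 4). On the square lattice with coupling $K$, it is $O(K^{10})$ at the diagonal neighbour, which explains the simulations of [1].

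Section 2 sets up the problem and the equations of state. Section 3 determines the range of the ansatz. Section 4 treats three families of networks. Section 5 compares the results with earlier studies. The appendices justify the equations of state.

## 2 Formulation

In this section we define the estimator and the deterministic problem that describes it. We write $|\cdot|$ for the Euclidean norm and $u_-=\max(-u,0)$. The symbol $\|\cdot\|$ is the $L^2$ norm of a random variable or the operator norm of a matrix. The letter $B$ denotes constants that may change from line to line.

### 2.1 Inference framework

A *teacher* on a graph $G$ with $N$ vertices is the distribution
$$P(s)\propto\exp\sum_{ij\in E(G)}J^*_{ij}s_is_j,\qquad s\in\{\pm1\}^N .$$
Fix a centre spin $0$, and put $n=N-1$, $x=(s_0s_j)_{j\ne0}$ and $h=\sum_jJ^*_{0j}s_j$. From $M=\lfloor\alpha N\rfloor$ independent samples, the student computes
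$$\hat J=\arg\min_{J\in\mathbb R^n}\sum_{\mu=1}^M\ell(J\cdot x_\mu).$$
Repeating this at every centre $i$ gives the rows of a matrix $(\hat J_{ij})$.

A cost $\ell\in C^4(\mathbb R)$ is *admissible* if
$$\ell\ge0,\qquad \ell'<0<\ell'',\qquad |\ell^{(p)}(y)|\le B(1+e^{-By})\quad(0\le p\le4).$$
Both $\ell^{\rm PL}(y)=-y+\log2\cosh y$ and $\ell^{\rm IS}(y)=e^{-y}$ are admissible. All costs below are admissible.

### 2.2 Equations of state

Let $Z$ be a standard Gaussian independent of $s$, and let $\Psi(u)=\mathbb E(u+Z)_-^2$. Define
$$1/\alpha_c=\min_t\mathbb E\Psi(t\cdot x),$$
and let $t^*$ be the unique minimizer. This is the analogue of the Candès–Sur existence threshold [9]. We use only the sufficiency of $\alpha>\alpha_c$.

Flipping $s_0$ sends $x$ to $-x$ and changes probabilities by a factor at most $e^{2\max|h|}$. Since $\Psi(u)+\Psi(-u)\ge2\Psi(0)=1$,
$$2\le\alpha_c\le1+e^{2\max|h|}.\tag{1}$$

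For $\chi\ge0$, define the positive decreasing function $g_\chi$ by $g_\chi(y)=-\ell'(y+\chi g_\chi(y))$. Put $H=J\cdot x+rZ$ and $Q=r^2$. The equations of state are
$$\mathbb E[g_\chi(H)\,x]=0,\qquad \alpha\chi^2\,\mathbb E g_\chi(H)^2=Q,\qquad -\alpha\chi\,\mathbb E g_\chi'(H)=1.\tag{2}$$
These are the equations of [1], without the assumption that $J$ vanishes on non-neighbours. As in Koriyama and Bellec [10], they come from a convex problem:
$$\text{minimize }\mathbb E\ell(Y)\quad\text{over}\quad Y=J\cdot x+rZ+U,\quad r\ge0,\quad\|U\|\le r/\sqrt\alpha.\tag{3}$$
Here $U$ is any square-integrable function of $(s,Z)$. The feasible $Y$ form a convex cone.

**Lemma 1.** *(a) If $\alpha>\alpha_c$, problem (3) has a unique solution $(\bar J,r,U)$. It has $r>0$ and $U=\chi g_\chi(H)$, and $(\bar J,r^2,\chi)$ is the only solution of (2) with $Q,\chi>0$.*

*(b) Suppose uniformly bounded random vectors of fixed dimension converge in law to the vector $x$ of a teacher. Then their $\alpha_c$ and $t^*$ converge to those of $x$. So do their $\bar J$, if $\alpha>\alpha_c$ for $x$.*

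We call $\bar J$ the *mean estimate*. A sequence of teachers is *regular* if its degrees are at most $c$, its couplings satisfy $|J^*_{ij}|\le K$, and either its components have bounded size or $K\le K_1(c)$. The constant $K_1(c)>0$ is fixed in Appendix A.

**Proposition 2.** *Take a regular sequence of teachers, with centres such that $\limsup\alpha_c<\alpha$. Fix $\varepsilon,D>0$. For large $N$, with probability at least $1-N^{-D}$, the estimator exists, is unique, and satisfies $\|\hat J-\bar J\|_\infty\le\varepsilon$.*

The proofs are in Appendices B and C. By a union bound, Proposition 2 applies to all rows at once if their $\alpha_c$ stay uniformly below $\alpha$.

## 3 Applicable range of the ansatz

This section characterizes the pairs on which the mean estimate must vanish. Call two non-adjacent vertices *triply linked* if they are joined by three internally vertex-disjoint paths. The union of three such paths is a *theta*.

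**Theorem 1.** *Fix an admissible cost, $\alpha>2$, a finite graph $G$, and a vertex $k$ not adjacent to $0$.*

*(a) If $k$ is not triply linked to $0$, then $\bar J_k=0$ for all couplings on $G$ with $\alpha_c<\alpha$.*

*(b) If $k$ is triply linked to $0$, there are positive couplings on $G$ with $\alpha_c<\alpha$ and $\bar J_k\ne0$.*

Thus the mean estimates vanish on all non-edges, for all such couplings, exactly when no non-adjacent pair is triply linked. This holds for every outerplanar graph, however many short loops it has, since such a graph contains no subdivision of $K_{2,3}$.

### 3.1 Separators of size two

The following lemma contains Theorem 1(a). It combines the Jensen argument of Li and Duan [12] with the linearity of zero-field conditional means given two spins [14, 15].

**Lemma 3.** *If $k$ is neither adjacent nor triply linked to $0$, then $t^*_k=0$. If also $\alpha>\alpha_c$, then $\bar J_k=0$.*

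*Proof.* By Menger's theorem, a set $S$ of at most two other vertices separates $k$ from $0$. Let $D$ be the component of $k$ in $G-S$. For $j\in D$, the mean $\mathbb E[s_j\mid s_{D^c}]$ is an odd function of $s_S$. An odd function of at most two signs is linear. Hence for each $J$ there is a $J'$ vanishing on $D$ with
$$\mathbb E[J\cdot x\mid s_{D^c}]=J'\cdot x .$$
Conditioning on $(s_{D^c},Z)$ does not increase $\|U\|$, so it preserves feasibility in (3). By Jensen's inequality it does not increase $\mathbb E\ell(Y)$. Uniqueness gives $\bar J=\bar J'$. The same argument applies to $\mathbb E\Psi(t\cdot x)$. ∎

In particular, such spins can be summed out before computing $\alpha_c$ and $\bar J$.

### 3.2 The two ends of the learning curve

To produce a nonzero bias, we solve (3) near $\alpha_c$ and near infinity. Near $\alpha_c$ the direction of the solution does not depend on the cost.

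**Lemma 4.** *On a fixed graph, let the couplings converge. Let $\alpha$ stay above $\alpha_c$ and tend to the $\alpha_c$ of the limiting teacher. Then $r\to\infty$, $\bar J/r$ tends to the limiting $t^*$, and $\|U-H_-\|=o(r)$.*

*Proof.* For each teacher of the sequence, the variable
$$V=t^*\cdot x+Z+\sqrt{\alpha_c/\alpha}\,(t^*\cdot x+Z)_-$$
is feasible. So is $Y+\varepsilon V$ for $\varepsilon>0$, and optimality of $Y$ gives $\mathbb E[g_\chi(H)V]\le0$.

Suppose $\rho=|\bar J|+r$ is bounded along a subsequence. Then so is $\chi$, by Appendix B. Along a further subsequence, $g_\chi(H)$ tends in $L^2$ to a positive variable, while $V$ tends to the positive part of $t^*\cdot x+Z$. This contradicts the inequality. Hence $\rho\to\infty$.

We have $\ell(y)\ge|\ell'(0)|y_-$ and $\mathbb E\ell(Y)\le\ell(0)$, so $\mathbb EY_-$ is bounded. Since $U\ge0$,
$$0\le H_--Y_-\le U.$$
Thus $\|Y_-\|_4=O(\rho)$, and interpolation gives $\|Y_-\|=o(\rho)$. Therefore
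$$r/\sqrt{\alpha_c}\le\|H_-\|\le r/\sqrt\alpha+o(\rho).$$
Since $x$ has full support, $\|H_-\|\ge\rho/B$, so $\rho=O(r)$. Every limit point of $\bar J/r$ then minimizes the limiting $\mathbb E\Psi(t\cdot x)$. Finally,
$$\|U-(H_--Y_-)\|^2\le\|U\|^2-\|H_--Y_-\|^2=o(r^2).\qquad∎$$

At the other end we recover a form of the classical first-order bias of logistic regression [16].

**Lemma 5.** *For PL, put $w=\operatorname{sech}^2h$. As $\alpha\to\infty$,*
$$\bar J_j=J^*_{0j}+b_j/\alpha+O(\alpha^{-2}),\qquad \alpha\chi\to1/\mathbb Ew,\qquad\alpha Q\to1/\mathbb Ew.$$
*Here $(\mathbb Ew)\,b\cdot s$ is the projection of $\tanh h$ on $\operatorname{span}\{s_j:j\ne0\}$ in $L^2(w\,dP)$.*

*The same holds if the spins $s_j$ are replaced by linear combinations of them whose span contains $h$. The remainder is uniform when the dimension, $|x|$, the coefficients of $h$, and $\|(\mathbb Exx^\top)^{-1}\|$ are bounded.*

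*Proof.* Here $g_0=1-\tanh$ and $\partial_\chi g_\chi=g_\chi g_\chi'$. Hence
$$\tilde g(u):=\mathbb Eg_\chi(u+\sqrt QZ)=g_0+\chi g_0g_0'+\tfrac Q2g_0''+O\big((\chi+Q)^2\big),\tag{4}$$
and likewise for derivatives in $u$.

In the unknowns $(J,\alpha\chi,\alpha Q)$, system (2) is smooth in $1/\alpha\ge0$. At $1/\alpha=0$ it is solved by the true couplings and $\alpha\chi=\alpha Q=1/\mathbb Ew$. Its Jacobian there is block triangular, with diagonal blocks $-\mathbb E[wxx^\top]$, $\mathbb Ew$ and $-1$. So the implicit function theorem applies, with the stated uniformity.

We have $g_0(s_0h)x_j=(s_0-\tanh h)s_j$, which has mean zero given the spins other than $s_0$. The term $\chi g_0g_0'$ therefore drops out at first order. What remains is $\mathbb E[w\,(b\cdot s-\tanh h/\mathbb Ew)\,s_j]=0$ for all $j\ne0$. ∎

### 3.3 A five-spin teacher

Let $W(a,a')$ be the teacher on the vertices $0,1,2,3,k$ in which $0$ is coupled to $1,2,3$ with strength $a>0$, and $k$ is coupled to $1,2,3$ with strength $a'>0$.

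**Lemma 6.** *(a) For every admissible cost and every $\alpha>2$, some $W(a,a)$ has $\alpha_c<\alpha$ and $\bar J_k\ne0$.*

*(b) For PL, every $W(a,a')$ has $b_k>0$.*

*Proof.* (a) Put $\Gamma(u)=\mathbb E(u+Z)_-=-\Psi'(u)/2$. We first show that
$$(\log\Gamma)'''<0.\tag{5}$$
We have
$$\Gamma(u)=\frac{e^{-u^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-V(y)}dy,\qquad V(y)=\frac{y^2}2+uy-\log y.$$
Let $m,\sigma^2,\kappa_3$ be the first three cumulants of the density proportional to $e^{-V}$. Then $(\log\Gamma)'''=-\kappa_3$.

The polynomial $p(y)=(y-m)^2-\kappa_3\sigma^{-2}(y-m)-\sigma^2$ is orthogonal to affine functions, so it has two positive roots. Subtract from $V'$ its affine interpolant at these roots. As $V'$ is strictly concave, the difference has the sign of $-p$. So $\mathbb E[V'p]<0$. Integration by parts gives $\mathbb E[V'p]=\mathbb Ep'=-\kappa_3/\sigma^2$, which proves (5).

By (5), the odd increasing function $\psi(u)=\log\Gamma(-u)-\log\Gamma(u)$ has $\psi'''>0$. It is therefore strictly convex for $u>0$, and
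$$\psi(3t)>3\psi(t)\qquad(t>0).\tag{6}$$

Next we show that $t^*_k\ne0$ for every $a>0$. Otherwise, by symmetry, $t^*\cdot x=tS$ with $S=x_1+x_2+x_3$. We have
$$P(S=j)=e^{2aj}P(S=-j),\qquad \mathbb E[x_k\mid S]=\tanh aS.$$
Put $D_j=P(S=j)\Gamma(tj)-P(S=-j)\Gamma(-tj)$. Stationarity in the directions $S$ and $x_k$ reads
$$D_1+3D_3=0,\qquad D_1\tanh a+D_3\tanh3a=0.$$
Since $\tanh3a<3\tanh a$, both $D_j$ vanish. Thus $\psi(t)=2a$ and $\psi(3t)=6a$, contradicting (6).

Finally, $\alpha_c$ is continuous in $a$ and equals $2$ at $a=0$. It tends to infinity with $a$, because $P(x_1=1)\to1$. Let $a^*>0$ be the first value at which it equals $\alpha$. By Lemma 4, $\bar J_k\ne0$ for $a$ slightly below $a^*$.

(b) Now let $S=s_1+s_2+s_3$, so that $h=aS$. Let $\perp$ denote the residual after projection on $S$ in $L^2(w\,dP)$. By symmetry, $b_k$ has the sign of the inner product of $(\tanh aS)^\perp$ with $s_k$. In this product we may replace $s_k$ by its conditional mean $\tanh a'S$. With $f=\operatorname{sign}(S)\mathbf 1_{|S|=3}$,
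$$\tanh aS=S\tanh a-(3\tanh a-\tanh3a)f.$$
The inner product therefore equals
$$(3\tanh a-\tanh3a)(3\tanh a'-\tanh3a')\,\mathbb E[w(f^\perp)^2]>0.\qquad∎$$

*Proof of Theorem 1(b).* Take $a$ from Lemma 6(a) and a theta between $0$ and $k$. On each path, give the first edge the coupling $a$. Give the remaining edges of that path positive couplings whose hyperbolic tangents have product $\tanh a$. Set all other couplings to zero.

By Lemma 3, applied to the graph of nonzero couplings, we may sum out all spins except $0$, $k$ and the three neighbours of $0$. This leaves $W(a,a)$. By Lemma 1(b), the zero couplings can then be made slightly positive. ∎

## 4 Consequences for network reconstruction

A nonzero bias would be harmless for thresholding if it stayed below the estimates on true edges. In this section we show that it need not. We then consider graphs of large girth and the square lattice.

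### 4.1 Three-clique case

Let $G_L$ consist of three disjoint cliques of size $L$ and two further vertices $0$ and $k$. These two are joined to all $3L$ clique vertices, but not to each other. We call $\{0,k\}$ the *decoy pair*. Every edge has the coupling $K=\beta/L$, with $\beta>1$. The teacher $T(\beta,L)$ consists of $\lfloor N/(3L+2)\rfloor$ disjoint copies of $G_L$, with the remaining spins isolated.

**Theorem 2.** *The following hold for $T(\beta,L)$ with probability tending to one as $N\to\infty$.*

*(a) For every admissible cost, every $\alpha>2$ and every $R>0$, one can choose $\beta$ and $L$ so that all $N$ rows of the estimator exist, and both entries of every decoy pair exceed in modulus $R$ times every entry outside the decoy pairs.*

*(b) For PL and any $\beta>1$, there are positive constants $\alpha_0,L_0,B_1,B_2$ with the following property. Let $\alpha\ge\alpha_0$ and $L\ge L_0$. Then all rows exist. If $\alpha\le B_1L$, every decoy entry exceeds in modulus every entry on a true edge. If $\alpha\ge B_2L$, thresholding at $K/2$ recovers the graph.*

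In the failing cases no threshold recovers the graph, even one chosen with knowledge of the teacher or separately for each row.

*Proof.* The phase of each clique acts as one spin, in the manner of the gadgets of [18]. Let $m_*>0$ solve $m_*=\tanh\beta m_*$ and put $a=\beta m_*$. Every $a>0$ arises in this way, with $\beta=a/\tanh a$.

The magnetization of an isolated clique converges in law to $\pm m_*$, with equal probabilities [19, Ch. 2]. The vertices $0$ and $k$ tilt the law of the three magnetizations by the bounded continuous factor
$$\exp\{\beta(s_0+s_k)(m_1+m_2+m_3)\}.$$
Hence $(s_0,m_1/m_*,m_2/m_*,m_3/m_*,s_k)$ converges in law to $W(a,a)$ as $L\to\infty$. By Lemma 3, we can ignore the other copies. Isolated spins have $\alpha_c=2$ and $\bar J=0$.

*Rows $0$ and $k$.* These rows are symmetric, so consider row $0$. By uniqueness, $t^*$ and $\bar J$ are constant on each clique. They can therefore be computed from the four features
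$$s_0\,(m_1/m_*,\ m_2/m_*,\ m_3/m_*,\ s_k).$$
By Lemma 1(b), $\alpha_c$ converges to its value in $W(a,a)$. For $\alpha$ above that value, so does $\bar J_{0k}$. The coefficient of each magnetization is shared among $L$ spins, so the mean estimates on true edges are $O(1/L)$.

*Clique rows.* Let the centre $i$ lie in the first clique. The features are now $s_i$ times $s_0$, $s_k$ and the three rescaled magnetizations, with $i$ omitted from the first. Their limit is $W(a,a)$ with a leaf $i$ attached to vertex $1$ by the coupling $a$.

By Lemma 3, the limiting row is supported on vertex $1$. Its threshold is given by $1/\alpha_c=\min_{t\ge0}\mathbb E\Psi(t\xi)$, where $\xi$ is a sign of mean $\tanh a$. In $W(a,a)$, Griffiths' inequality gives $\mathbb Es_0s_1\ge\tanh a$. Since $\Psi$ decreases, the threshold of the leaf is at most that of vertex $0$. For $\alpha$ above the latter, all entries of a clique row thus tend to zero as $L\to\infty$.

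For (a), take $a$ from Lemma 6(a). For large $L$, every row has $\alpha_c<\alpha$. The decoy entries of $\bar J$ have a nonzero limit, and all others tend to zero. Fix $L$ large and apply Proposition 2.

For (b), equation (1) bounds every $\alpha_c$ by $1+e^{6\beta}$. Lemma 5 applies to the reduced features, uniformly in large $L$, and its coefficients $b$ converge to those of the limiting teachers. For the leaf, $\tanh h$ is a multiple of spin $1$, so the limiting $b$ vanishes on $0$ and $k$. Let $b_k>0$ be the coefficient from Lemma 6(b). For large $L$ and $\alpha$,
$$\bar J_{0k}\ge\frac{3b_k}{4\alpha},\qquad |\bar J_{ij}|\le\frac\beta L+\frac{b_k}{4\alpha}\ \text{ on edges},\qquad \max_{i,j}|\bar J_{ij}-J^*_{ij}|\le\frac B\alpha.$$
Take $B_1=b_k/(4\beta)$ and $B_2=4B/\beta$, and apply Proposition 2. ∎

### 4.2 Locally tree-like case

The derivation in [1] uses both a tree-like structure and a fast decay of correlations. The next result shows that the first is not enough.

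**Theorem 3.** *Use PL, and let $c\ge3$ and $(c-1)\tanh K>1$. There are $\alpha_0,b_0>0$ such that the following holds for each $\alpha\ge\alpha_0$. There is a sequence of teachers with maximum degree $c$, all couplings equal to $K$, and girth tending to infinity, containing spins $0,k$ at diverging distance, for which*
$$P(\hat J\text{ exists and }\hat J_k\ge b_0/\alpha)\to1.$$

*Proof.* Take $c$-regular expanders of diverging girth. They exist because a random regular graph is an expander with probability tending to one, and exceeds any fixed girth with probability bounded below.

On such graphs, bond percolation with parameter above $1/(c-1)$ has a component of linear size with probability tending to one [20]. For the parameter $\tanh K$, there are thus vertices $u,u'$ at diverging distance that are connected with probability at least some fixed $\eta>0$.

Subdivide an edge at $u$ by a new vertex $v$, and an edge at $u'$ by a new vertex $v'$. Take three copies of this graph. Join $0$ to the three vertices $v_i$, and $k$ to the three vertices $v_i'$. The maximum degree is $c$, and the girth diverges.

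The pair $\{v_i,k\}$ separates the rest of copy $i$ from $0$. By Lemma 3 we may sum it out. This leaves $W(K,a')$, where $\tanh a'$ is the correlation of $v_i$ and $k$ through one copy.

That correlation is a connection probability in the random-cluster model, which dominates percolation with parameter $\tanh K$ [21]. Opening the five new edges gives the lower bound in
$$\eta\tanh^5K\le\tanh a'\le\tanh K.$$
The upper bound comes from the single edge at $k$. So $a'$ stays in a compact subset of $(0,\infty)$.

By (1) and Lemmas 5 and 6(b), there are $\alpha_0,b_0$ such that $\alpha_c<\alpha_0$ and $\bar J_k\ge2b_0/\alpha$ for $\alpha\ge\alpha_0$, on all these graphs. Apply Proposition 2 to disjoint copies of each fixed graph. Then let the graph grow sufficiently slowly with $N$. ∎

### 4.3 Weak couplings and the square lattice

At weak coupling, the thetas of Theorem 1 give the leading term of the bias.

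**Theorem 4.** *Use PL. There is a real-analytic function $\gamma$ on $(2,\infty)$, with finitely many zeros and $\gamma(\alpha)\sim4/\alpha$ at infinity, with the following property. For $\alpha>2$ and $c\ge3$ there are $K_0,B>0$ such that every teacher with degrees at most $c$ and $|J^*_e|\le K\le K_0/2$ has $\alpha_c<\alpha$. For each $k$ triply linked to $0$, it satisfies*
$$\Big|\bar J_k-\gamma(\alpha)\sum_T\prod_{e\in T}J^*_e\Big|\le B\,(K/K_0)^{d+1}.\tag{7}$$
*Here $d$ is the least number of edges in a theta between $0$ and $k$, and $T$ runs over those thetas with $d$ edges.*

*Proof. Step 1: analyticity, uniformly in the graph.* At zero coupling, (2) has a solution $(0,Q_0,\chi_0)$ depending only on $\alpha$. There $\mathbb Ex=0$, so the Jacobian is block diagonal. Its $J$-block is the identity times $\mathbb Eg_\chi'(H)\ne0$.

For the scalar block, put $\tau=r/\chi$ and
$$\Lambda(r,\tau)=\mathbb E\min_v\Big\{\ell(v)+\frac{\tau(v-rZ)^2}{2r}\Big\}-\frac{r\tau}{2\alpha}.$$
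With $g=g_\chi(rZ)$ and $g'=g'_\chi(rZ)$,
$$\Lambda_\tau=\frac{\alpha\chi^2\mathbb Eg^2-Q}{2\alpha r},\qquad \Lambda_r=-\frac r{\alpha\chi}(1+\alpha\chi\mathbb Eg')-\frac{\Lambda_\tau}\chi .$$
So $\nabla\Lambda$ is an invertible combination of the two scalar equations. We have $\Lambda_{rr}=-\mathbb E[g'(Z+g/\tau)^2]>0$. Also $\Lambda_{\tau\tau}<0$, because $\partial_\chi(\chi g_\chi)>0$. The Hessian of $\Lambda$ thus has negative determinant, and the scalar block is invertible.

Since $\tanh$ is bounded and holomorphic in a strip, $g_\chi(y)$ and $g_\chi'(y)$ extend boundedly to complex $\chi$ near $\chi_0$, uniformly in real $y$. The Gaussian averages of $g_\chi$, $g_\chi^2$ and $g_\chi'$ at $u+\sqrt QZ$ are therefore bounded and holomorphic for $|u|\le1$ and $(Q,\chi)$ near $(Q_0,\chi_0)$.

Expand these averages in $u=J\cdot x$ and use the moment bound (10) of Appendix A. Then (2) becomes a bounded holomorphic system near the zero-coupling solution, with the $\ell^\infty$ norm on $J^*$ and the $\ell^1$ norm on $J$ and on the first equation. The radius, the bound and the norm of the inverse Jacobian depend only on $\alpha$ and $c$.

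The holomorphic implicit function theorem gives a bounded holomorphic solution on $\|J^*\|_\infty<K_0(\alpha,c)$. Decrease $K_0$ so that $K_0\le K_1(c)$ and $1+e^{2cK_0}<\alpha$. For real couplings, this solution is $\bar J$, by (1) and Lemma 1.

*Step 2: which monomials occur.* Take a monomial with nonzero coefficient in the Taylor series of $\bar J_k$. Set to zero all couplings outside its support. The remaining function is not identically zero, so by Lemma 3 the support contains a theta between $0$ and $k$.

The monomial therefore has degree at least $d$. Equality holds only for the product over a smallest theta. Cauchy's estimate along the ray through $J^*$ bounds the higher terms as in (7). It remains to find the coefficient when the graph is a single theta.

*Step 3: the coefficient.* Let $1,2,3$ be the neighbours of $0$, with couplings $a_1,a_2,a_3$. Let $p_i$ be the product of the remaining couplings on path $i$. We compute modulo the squares of all couplings.

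By Lemma 3, $\bar J$ is supported on $\{1,2,3,k\}$. By the same lemma with one edge deleted, $\bar J_i$ is divisible by $a_i$, and $\bar J_k$ by every coupling. So $u=\bar J\cdot s$ satisfies
$$u^3=6\bar J_1\bar J_2\bar J_3\,s_1s_2s_3,\qquad u^4=0.$$

Let $\langle\cdot\rangle_0$ be the average in the teacher with spin $0$ removed. The first equation of (2) reads $\langle e^h\tilde g(u)s_j\rangle_0=0$, with $\tilde g$ as in (4). Put $f_q=(\log\tilde g)^{(q)}(0)$, so that $f_1<0$. The odd part of $h+\log\tilde g(u)$ is
$$O=\sum_{i=1}^3\epsilon_is_i+f_1\bar J_ks_k+\omega s_1s_2s_3,\qquad \epsilon_i=a_i+f_1\bar J_i,\quad \omega=f_3\bar J_1\bar J_2\bar J_3 .$$
By spin-flip symmetry, the equations become $\langle e^{f_2u^2/2}\sinh(O)\,s_j\rangle_0=0$ for $j\in\{1,2,3,k\}$.

Write $\sinh O=O(1+O^2/6+\cdots)$. The equations then form a linear system for $(\epsilon_1,\epsilon_2,\epsilon_3,f_1\bar J_k)$. Its matrix is the identity plus nilpotent entries, and its right side is a multiple of $\omega$. Hence $O$ is a multiple of $a_1a_2a_3$, so $uO=O^2=0$. The equations reduce to $\langle Os_j\rangle_0=0$.

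Under $\langle\cdot\rangle_0$, the signs $s_is_k$ are independent with means $p_i$. Substitution shows that the unique solution is
$$\epsilon_1=-\omega p_2p_3\ \text{ (and cyclically)},\qquad f_1\bar J_k=2\omega p_1p_2p_3.$$
To lowest order, $\bar J_i=-a_i/f_1$. The coefficient is therefore
$$\gamma(\alpha)=-2f_3/f_1^4,\qquad\text{evaluated at }(Q_0,\chi_0).$$

*Step 4: the zeros of $\gamma$.* The scalar block in Step 1 is invertible, so $\gamma$ is analytic in $\alpha$.

As $\alpha\downarrow2$, Lemma 4 at zero coupling gives $(\chi/r)g_\chi(rZ)\to Z_-$ in $L^2$. Hence
$$(\chi/r)\,\tilde g(ru)=\mathbb E\big[(\chi/r)g_\chi(rZ)\,e^{uZ-u^2/2}\big]\to\Gamma(u),$$
locally uniformly in complex $u$. By (5), $\gamma>0$ near $2$.

As $\alpha\to\infty$, equation (4) shows that the odd part of $\log\tilde g$ is $-u+Q\tanh u+O(\alpha^{-2})$. Lemma 5 gives $Q\sim1/\alpha$. So $f_1\to-1$, $f_3\sim-2/\alpha$ and $\gamma\sim4/\alpha$. An analytic function that is positive near both ends of an interval has finitely many zeros there. ∎

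**Corollary 5.** *Use PL on square tori of growing side, with uniform coupling $K\in(0,K_0/2)$. Let $\alpha>2$ satisfy $\gamma(\alpha)\ne0$. For each fixed non-neighbour $k\in\mathbb Z^2$, the estimate $\hat J_k$ converges in probability to a number $j_k(K)$, and*
$$j_{(1,1)}(K)=2\gamma(\alpha)K^{10}+O(K^{11}).$$
*Outside a countable set of $K$, all the $j_k(K)$ are nonzero. For such $K$ and any threshold tending to zero, the proportion of false neighbours among the declared neighbours of $0$ tends to one in probability.*

*Proof.* The mean estimate depends only on the component of $0$. So only monomials whose support is connected to $0$ occur in $\bar J_k$, and each Taylor coefficient in $K$ is eventually independent of the torus. With the uniform bound of Step 1, $\bar J_k$ converges to a holomorphic function $j_k$. Proposition 2 gives the convergence of $\hat J_k$.

Deleting two vertices does not disconnect $\mathbb Z^2$, so every non-neighbour is triply linked to $0$. By (7), no $j_k$ vanishes identically. Together they have countably many zeros. For any other $K$, each fixed $k$ is declared a neighbour with probability tending to one, while only four neighbours are true.

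In a theta between $(0,0)$ and $(1,1)$, one path avoids both $(1,0)$ and $(0,1)$. Such a path has length at least $6$, and exactly two have length $6$. There are thus two smallest thetas, each with $2+2+6$ edges. ∎

The corollary covers the test proposed in [1], which compares an estimate with a centred Gaussian of variance $O(1/N)$, with or without a Bonferroni correction. The bias is nevertheless very small. The simulations of [1] used $K=0.2$, for which $K^{10}\approx10^{-7}$.

## 5 Summary and discussion

We have shown that the obstruction to the ansatz of [1] is a non-adjacent pair joined by three disjoint paths. The same obstruction applies to every admissible cost, because all costs select the same direction near the existence threshold. Spreading the true interactions over many edges then makes the spurious coupling the largest one.

Several earlier studies found related effects. Bento and Montanari [17] used the graphs $K_{2,p}$ to show that $\ell_1$-penalized logistic regression can select a non-edge. Meng, Obuchi and Kabashima [22] found biases on non-edges of trees for ridge regression. In both cases the penalty causes the error, whereas PL and IS are here unpenalized and consistent. Loh and Wainwright [13] related zeros of the inverse covariance matrix to separators, and [14, 15] studied linear conditional means in zero-field models. These works are the precursors of Lemma 3. Finite-sample bias of PL near criticality was studied in [23]. To our knowledge, Theorem 1(b) and Theorems 2–4 are new.

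Proposition 2 is a tool, and its form is the one expected from [1, 6–8]. We include a proof by the leave-one-out method [5, 11] because the general theorems of [7, 8] require a penalty and a Poincaré inequality for gradients, which spin variables do not satisfy.

The results have some limits. In Theorem 2(a), the cost may depend on $\alpha$ but not on the teacher or the data. The theorem concerns thresholding of unregularized estimators, and sparse methods can learn the same teachers from $O(\log N)$ samples [3]. Theorem 3 does not contradict the predictions of [1] for random graphs with random signs. Finally, we have not determined whether $\gamma$ has any zeros, or whether Corollary 5 extends to the whole paramagnetic phase.

## Appendix A. Estimates for the teacher

Allow complex couplings with $|J^*_e|\le K_1$, and complex fields with $|\operatorname{Im}v_i|\le\pi/4$, so that $|\tanh v_i|\le1$. The partition function is
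$$\Xi(v)=\prod_i2\cosh v_i\prod_e\cosh J^*_e\sum_{F\subset E}\ \prod_{e\in F}\tanh J^*_e\prod_{i\text{ of odd degree in }F}\tanh v_i.$$
The components of $F$ form a polymer gas. A polymer with $m$ edges has weight at most $(2K_1)^m$ in modulus, and at most $c^{2m}$ of them contain a given vertex. For small $K_1(c)$, the cluster expansion [24; 19, Ch. 5] converges absolutely and gives
$$\log\Xi(v)=\text{const}+\sum_i\log\cosh v_i+\sum_A\phi_A(v),\qquad \sum_{A\ni i}e^{|A|}\sup|\phi_A|\le1.\tag{8}$$
Each $\phi_A$ is holomorphic, is even in $v$, and depends only on the fields in the vertex set $A$.

Cauchy's estimate bounds the joint cumulants, for real couplings and in any real field:
$$\sup_i\sum_{j_2,\dots,j_p}|\kappa(s_i,s_{j_2},\dots,s_{j_p})|\le B_p.\tag{9}$$
For bounded components, (9) is immediate. So it holds for all regular sequences.

Next let $v$ be supported on a set $S$, with $|v_i|\le1/2$. By (8), $|\Xi(v)/\Xi(0)|\le e^{B|S|}$. Also $\sum_k|\partial_k\log\Xi(v)|\le B|S|$, since by evenness the sets $A$ missing $S$ contribute nothing. Extracting the coefficient of $\prod_{i\in S}v_i$ bounds both $|\mathbb E\prod_Ss_i|$ and $\sum_k|\mathbb Es_k\prod_Ss_i|$ by $B^{|S|+1}$. Hence, for complex couplings of modulus at most $K_1$,
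$$|\mathbb E(J\cdot x)^p|+\|\mathbb E[(J\cdot x)^px]\|_1\le B^{p+1}\|J\|_1^p.\tag{10}$$

Put $C=\mathbb Exx^\top$. Regular sequences have the following four properties.

**(P1)** *The eigenvalues of $C$ lie in $[1/B,B]$, and $v\cdot x$ is uniformly subgaussian for $|v|=1$.* The case $p=2$ of (9) gives $\mathbb Ee^{v\cdot s}\le e^{B|v|^2}$, and $|v\cdot x|=|v\cdot s|$. For the lower bound, choose an independent set of $G$ carrying a fraction $1/(c+1)$ of $|v|^2$. Given the other spins, its spins are independent, with variances at least $\operatorname{sech}^2(cK)$.

**(P2)** *$\operatorname{Var}(x^\top Ax)\le Bn\|A\|^2$ for symmetric $A$.* Use $x_ix_j=s_is_j$, expand in cumulants, and apply (9).

**(P3)** *If $|v|$ is bounded and $\|v\|_\infty\to0$, then $\mathbb Ee^{iv\cdot x}-e^{-v^\top Cv/2}\to0$.* By (9), the cumulants of $v\cdot s$ of order at least three tend to zero. So do its mixed cumulants with $s_0$.

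**(P4)** *If at least $\eta n$ coordinates of $v$ have modulus at least $\eta/\sqrt n$, then $P(|v\cdot x|\le t)\le B_\eta t$ for $t\ge n^{-1/2}$.* Choose an independent set containing a fraction $1/(c+1)$ of these coordinates. Condition on the other spins and apply the Kolmogorov–Rogozin inequality.

## Appendix B. Proof of Lemma 1

Let $\Phi(J,r)$ be the infimum in (3) over $U$. It is convex, and continuous on $r\ge0$.

*The inner minimum.* We have $0<g_\chi\le-\ell'$. The function $\chi g_\chi(y)$ increases from $0$ to $\infty$ with $\chi$, with derivative $g_\chi/(1+\chi\ell''(y+\chi g_\chi))$. For $r>0$ there is thus a unique $\chi$ with
$$\chi\|g_\chi(H)\|=r/\sqrt\alpha .$$
Since $g_\chi$ decreases, this $\chi$ is bounded whenever $\|H\|$ is bounded.

Put $g=g_\chi(H)$ and $Y=H+\chi g$, so that $\ell'(Y)=-g$. For any feasible $Y'$ with parameters $(J',r')$, convexity and the Cauchy–Schwarz inequality give
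$$\mathbb E\ell(Y')\ge\mathbb E\ell(Y)-(J'-J)\cdot\mathbb E[gx]-(r'-r)\big(\mathbb E[gZ]+\|g\|/\sqrt\alpha\big).$$
So $U=\chi g$ is optimal, and the display provides a continuous subgradient. After Gaussian integration by parts,
$$\nabla_J\Phi=-\mathbb E[gx],\qquad\partial_r\Phi=-r\Big(\mathbb Eg_\chi'(H)+\frac1{\alpha\chi}\Big).\tag{11}$$
The critical points with $r>0$ are therefore the solutions of (2).

*Coercivity.* Let $\rho=|J|+r$. We have $\|H\|_4\le B\rho$. Comparing $x$ with $-x$ gives $\|H_-\|\ge\rho/B$. Since $\|H_-\|\ge r/\sqrt{\alpha_c}$,
$$\|Y_-\|\ge\|H_-\|-r/\sqrt\alpha\ge(1-\sqrt{\alpha_c/\alpha})\|H_-\|.$$
Also $Y_-\le H_-$. Hölder's inequality now gives
$$\Phi(J,r)\ge|\ell'(0)|\,\mathbb EY_-\ge|\ell'(0)|\,\|Y_-\|^3/\|Y_-\|_4^2\ge\rho/B.\tag{12}$$
By (P1), the constant is uniform in the setting of Proposition 2.

*Existence and uniqueness.* By (12), a minimizer exists. It has $r>0$, because at $r=0$ the feasible direction $r(Z+1/\sqrt\alpha)$ strictly decreases the cost. Strict convexity of $\ell$ determines $Y$. By (2), $\mathbb E[Yx]=C\bar J$ and $\mathbb E[YZ]=r(1-1/\alpha)$. So $Y$ determines $\bar J$, $r$ and $U$. This proves (a).

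For (b), the convex functions $\mathbb E\Psi(t\cdot x)$ and $\Phi$ converge pointwise, the latter on $r>0$. They therefore converge locally uniformly. Each limit has a unique interior minimizer, so the minima and minimizers converge. ∎

## Appendix C. Proof of Proposition 2

Put $z=C^{-1/2}x$ and $\theta=C^{1/2}J$. Then $\mathbb Ezz^\top=I$ and $|z|^2\le Bn$. By (P1), the matrix $X$ with rows $z_\mu$ has $\|X\|\le B\sqrt n$, except with probability $e^{-n}$.

Fix $\lambda>0$, and let $\hat\theta$ minimize
$$F(\theta)=\sum_\mu\ell(z_\mu\cdot\theta)+\tfrac12\lambda M|\theta|^2.$$
Let $\theta^\mu$ be the minimizer with sample $\mu$ deleted. Let $A$ and $A_\mu$ be the corresponding inverse Hessians. Both minimizers have squared norm at most $2\ell(0)/\lambda$, and both matrices have norm at most $1/(\lambda M)$.

Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\|\xi\|_p=O(n^\varepsilon a_n)$ for all $p$ and $\varepsilon>0$. The quantities estimated below have polynomially bounded moments, so events of superpolynomially small probability can be ignored. In Steps 1–3, constants may depend on $\lambda$.

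**Step 1: deleting a sample.** Put $h_\mu=z_\mu\cdot\theta^\mu$ and $y_\mu=z_\mu\cdot\hat\theta$. Comparing the two minimizations gives $\ell(y_\mu)\le\ell(h_\mu)$, so $y_\mu\ge h_\mu$. The variable $h_\mu$ is subgaussian. Hence the first four derivatives of $\ell$ are $\prec1$ within distance one of every $y_\mu$. The same argument applies to $m_\nu=z_\nu\cdot\theta^\mu$ for $\nu\ne\mu$.

Put
$$\chi_\mu=z_\mu^\top A_\mu z_\mu,\qquad g_\mu=g_{\chi_\mu}(h_\mu),\qquad\theta'=\theta^\mu+g_\mu A_\mu z_\mu .$$
For $\nu\ne\mu$, independence gives $d_\nu:=z_\nu\cdot(\theta'-\theta^\mu)\prec n^{-1/2}$. Since $\ell'(z_\mu\cdot\theta')=-g_\mu$,
$$\nabla F(\theta')=\sum_{\nu\ne\mu}\big[\ell'(m_\nu+d_\nu)-\ell'(m_\nu)-\ell''(m_\nu)d_\nu\big]z_\nu .$$
Each bracket is $\prec1/n$, so the bound on $\|X\|$ gives $|\nabla F(\theta')|\prec1$. By strong convexity,
$$|\hat\theta-\theta^\mu-g_\mu A_\mu z_\mu|\prec1/n.\tag{13}$$

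**Step 2: concentration.** By (13), $v\cdot(\hat\theta-\theta^\mu)\prec1/n$ whenever $v$ is independent of $z_\mu$ and $|v|\prec1$. It follows that $|\hat\theta|^2-|\theta^\mu|^2\prec1/n$.

For the trace, write $A^{-1}=A_\mu^{-1}+E+\ell''(y_\mu)z_\mu z_\mu^\top$, where
$$E=\sum_{\nu\ne\mu}e_\nu z_\nu z_\nu^\top,\qquad e_\nu=\ell'''(m_\nu)\,z_\nu\cdot(\hat\theta-\theta^\mu)+O_\prec(1/n).$$
Thus $\|E\|\prec\sqrt n$. Put $A'=(A_\mu^{-1}+E)^{-1}$, which also has norm at most $1/(\lambda M)$. The rank-one term changes the trace by at most $1/(\lambda M)$. The resolvent identity gives $\|A'-A_\mu\|\prec n^{-3/2}$ and
$$\operatorname{tr}A'-\operatorname{tr}A_\mu=-v\cdot(\hat\theta-\theta^\mu)+O_\prec(1/n),\qquad v=\sum_{\nu\ne\mu}\ell'''(m_\nu)|A_\mu z_\nu|^2z_\nu .$$
This $v$ is independent of $z_\mu$, and $|v|\prec1$. So $\operatorname{tr}A-\operatorname{tr}A_\mu\prec1/n$.

Apply Burkholder's inequality to the martingale that reveals the samples one at a time. It shows that $\operatorname{tr}A$, $|\hat\theta|^2$ and $v\cdot\hat\theta$, for any deterministic bounded $v$, differ from their means by $O_\prec(n^{-1/2})$.

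**Step 3: the equations.** Put
$$\bar\theta=\mathbb E\hat\theta,\qquad Q=r^2=\mathbb E|\hat\theta-\bar\theta|^2,\qquad\chi=\mathbb E\operatorname{tr}A.$$
These are bounded. Also $\chi\ge n^2/\mathbb E\operatorname{tr}A^{-1}\ge1/B$. By (P2) and Step 2, $\chi_\mu-\chi\to0$ in probability.

Let $\Delta=\theta^1-\bar\theta$, and let $\Delta'$ be an independent copy. By Step 2, each of $|\Delta|^2-Q$, $\Delta\cdot\Delta'$ and $\|C^{-1/2}\Delta\|_\infty$ tends to zero in probability. Applying (P3) to $\Delta$ and to $\Delta-\Delta'$ gives
$$\mathbb E\big|\mathbb E[e^{itz_1\cdot\Delta}\mid z_1]-e^{-t^2Q/2}\big|^2\to0.$$
So, given $z=z_1$, the field $h_1$ has asymptotically the law of $H=z\cdot\bar\theta+rZ$. By the subgaussian tails, conditional means of continuous functions of exponential growth agree up to $o(1)$ in $L^2$. Note also that $|\mathbb E[\xi z]|\le\|\xi\|$ for every random variable $\xi$.

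We use three exact identities:
$$\lambda M\hat\theta=-\sum_\mu\ell'(y_\mu)z_\mu,\qquad \lambda M|\hat\theta|^2=-\sum_\mu\ell'(y_\mu)y_\mu,$$
$$n=\sum_\mu\ell''(y_\mu)z_\mu^\top Az_\mu+\lambda M\operatorname{tr}A.$$
By (13), $y_\mu=h_\mu+\chi g_\chi(h_\mu)+o(1)$ in probability. By the Sherman–Morrison formula and the bound on $A'-A_\mu$,
$$\ell''(y_\mu)z_\mu^\top Az_\mu=-\chi g_\chi'(h_\mu)+o(1).$$
Take expectations, and write $g=g_\chi(H)$ and $g'=g'_\chi(H)$. Up to $o(1)$,
$$\lambda\bar\theta=\mathbb E[gz],\qquad\lambda(|\bar\theta|^2+Q)=\mathbb E[gH]+\chi\mathbb Eg^2,\qquad1/\alpha=\chi(\lambda-\mathbb Eg').$$
Since $\mathbb E[gH]=\bar\theta\cdot\mathbb E[gz]+Q\mathbb Eg'$, these imply $Q=\alpha\chi^2\mathbb Eg^2+o(1)$. Thus $r$ is bounded below, and $\chi$ is within $o(1)$ of the value assigned to $(\bar\theta,r)$ in Appendix B.

Regard $\Phi$ as a function of $(\theta,r)$, and put $\Phi_\lambda=\Phi+\frac\lambda2(|\theta|^2+r^2)$. By (11), its gradient at $(\bar\theta,r)$ is $o(1)$. By strong convexity, $(\bar\theta,r)$ is within $o(1)$ of its minimizer $(\theta_\lambda,r_\lambda)$.

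**Step 4: removing the penalty from $\Phi_\lambda$.** By (12), $|\theta_\lambda|+r_\lambda\le R_0$, with $R_0$ independent of $\lambda$ and $N$. As in Appendix B, $r_\lambda>0$ and $\chi_\lambda$ is bounded. So the optimal $Y_\lambda$ is bounded in $L^4$.

The midpoint of $Y_\lambda$ and $Y_0$ is feasible. Therefore
$$\mathbb E\big[\ell(Y_\lambda)+\ell(Y_0)-2\ell\big(\tfrac12(Y_\lambda+Y_0)\big)\big]\le\lambda R_0^2.$$
As $\ell''>0$, it follows that $\|Y_\lambda-Y_0\|\to0$ as $\lambda\to0$, uniformly in $N$. Since $\mathbb E[Y_\lambda z]=(1+\lambda\chi_\lambda)\theta_\lambda$, we get $|\theta_\lambda-C^{1/2}\bar J|\to0$, again uniformly.

**Step 5: removing the penalty from $F$.** Define
$$\sigma(v)^2=\min_{|S|\ge(1-\kappa)M}\frac1M\sum_{\mu\in S}(v\cdot x_\mu)^2.$$
We claim that, for a small constant $\kappa\le1/12$, the function $\sigma$ is bounded below on the unit sphere, except with exponentially small probability. We use the decomposition of Rudelson and Vershynin [25]. On the event $\|X\|\le B\sqrt n$, the function $\sigma$ is $B$-Lipschitz.

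For a fixed unit vector, (P1) and the Paley–Zygmund inequality give $P(|v\cdot x|\ge\eta_0)\ge\eta_0$ for a constant $\eta_0>0$. If $\kappa\le\eta_0/4$, then $\sigma(v)^2\ge\eta_0^3/4$ except with probability $e^{-\eta_0M/8}$. For small $\eta$, a union bound over a net proves the claim for all vectors within distance $\eta$ of an $\eta n$-sparse vector.

Every other unit vector satisfies the hypothesis of (P4), with a smaller constant [25, Lemma 3.4]. If $\sigma(v)\le t$, at least $2M/3$ samples have $|v\cdot x_\mu|\le2t$. This has probability at most $2^M(Bt)^{2M/3}$. A net of these vectors with mesh a small multiple of $t$ has at most $(B/t)^n$ points. Since $2M/3\ge4n/3$, the union bound is exponentially small for a small constant $t$. This proves the claim.

On the ball $|\theta|\le R_0+2$, at most $\kappa M$ of the values $|z_\mu\cdot\theta|$ exceed a suitable constant. By the claim, the unpenalized cost divided by $M$ is strongly convex on this ball, with a constant independent of $\lambda$ and $N$.

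By Steps 2 and 3, $|\hat\theta|\le R_0+1$ except with superpolynomially small probability. The gradient of the normalized unpenalized cost at $\hat\theta$ is $-\lambda\hat\theta$. For small $\lambda$, that cost therefore has a unique global minimizer, within distance $B\lambda$ of $\hat\theta$.

Finally, $\|C^{-1/2}(\hat\theta-\bar\theta)\|_\infty\prec n^{-1/2}$ by Step 2. Combine this with Steps 3 and 4, choosing first $\lambda$ small and then $N$ large. ∎
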